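# The Cost of Maximum Likelihood in the Dense Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above the exact recovery threshold of the stochastic block model, maximum likelihood (ML) is easy to compute, because it returns the planted partition. We determine its cost below that threshold. Consider two communities with edge probabilities $p,q=\frac12\big(1\pm\sqrt{\tau\log n/n}\big)$, for which the recovery threshold is $\tau=2$. For $\tau>1$, we compute the ML estimator and certify its optimality in polynomial time. For $0<\tau\le1$, we do so in time $\exp(n^{1-\tau+o(1)})$. This exponent is optimal among certifying algorithms, assuming the conjectured hardness of the spiked Wishart model below its spectral threshold. The logarithm of the cost of ML is thus, up to a factor $n^{o(1)}$, equal to $n$ times the *square* of its error rate. Both bounds come from locating, inside the graph, a spin glass on about $n^{1-\tau}$ vertices.

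## 1 Introduction

The stochastic block model serves two purposes. In statistics, one asks whether its hidden communities can be recovered. In the analysis of algorithms [7, 11, 5], one asks whether an NP-hard partitioning problem can be solved to optimality on its typical instances.

Abbe, Bandeira and Hall [1] found the sharp threshold for exact recovery and showed that it is reached efficiently. Above their threshold the two questions coincide, since the optimal partition is the planted one. Below it, the optimal partition is a random object that depends delicately on the noise, and recovery guarantees do not say how to compute it.

We study this problem in the dense symmetric model. The vertex set is $V=[n]$, and the labels $\sigma\in\{\pm1\}^n$ are uniform. Vertices are joined independently, with probability $p=(1+\delta)/2$ if their labels agree and $q=(1-\delta)/2$ otherwise, where
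$$\delta=\lambda/\sqrt n,\qquad \lambda^2=\tau\log n,$$
and $\tau>0$ is fixed. Equivalently, all the products $\sigma_u\sigma_v$ are sent through a binary symmetric channel.

As in [1], let $B$ have zero diagonal, with $B_{uv}=1$ for edges and $B_{uv}=-1$ for non-edges. ML is the problem
$$\mathrm{OPT}=\max_{x\in\{\pm1\}^n}H(x),\qquad H(x)=\tfrac12x^TBx,\tag{1}$$
which is NP-hard in the worst case [13].

Exact recovery is possible for $\tau>2$ and impossible for $\tau<2$ [2, 19]. In the latter case the optimal number of misclassified vertices is $n^{1-\tau/2+o(1)}$ [20, 12]. Searching around a good estimate therefore suggests a cost of $\exp(n^{1-\tau/2+o(1)})$, and suggests that ML becomes hard as soon as recovery fails. This paper shows that the exponent is $1-\tau$ instead, so that ML remains easy down to half of the recovery threshold.

## 2 Related works

The table lists conditions under which an optimal partition is found, with a proof of optimality, in polynomial time. They are written in our parameters. Several concern the balanced version of the problem.

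| Reference | Method | Condition |
|---|---|---|
| Dyer, Frieze [11] | degree statistics | $p-q=\Omega(1)$ |
| Boppana [5] | eigenvalue bound | $\tau$ a large constant |
| Coja-Oghlan [8] | spectral bound and a frozen core | $\tau$ a large constant |
| [1, 15, 3, 12] | semidefinite programming | $\tau>2$ |
| This paper | local improvement and a margin certificate | $\tau>1$ |

The closest work is [8], whose general condition is $n(p-q)\ge c\sqrt{np\log(np)}$ for a sufficiently large constant $c$. In sparse graphs this includes instances whose optimum is not the planted partition, and the optimal value was determined for bounded degrees in [9]. For dense graphs, we know of no earlier polynomial-time guarantee below the recovery threshold. We also know of no hardness result in the regime where almost all labels can be recovered.

## 3 Computational perspective and main results

We use the notion of solution that is standard in the works above. "W.h.p." means with probability tending to one.

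**Definition 1.** An algorithm is *certifying* if on every input it returns either a maximizer of (1) or "fail", and if on the block model it returns a maximizer w.h.p.

Any exact method, such as branch and bound, becomes a certifying algorithm when it is stopped at a time that it exceeds with vanishing probability.

Two observations suggest what the cost should be.

- From the viewpoint of decoding, most errors of ML are easy to predict. A vertex whose neighbours clearly favour the wrong label simply receives that label. Only vertices with a nearly tied vote are in doubt. The number of vertices whose vote lies in $[-k,k]$ is about $2\nu k$, where
$$\nu=\sqrt{n/2\pi}\;e^{-\lambda^2/2}=n^{(1-\tau)/2}/\sqrt{2\pi}.$$
- From the viewpoint of spin glasses, $m$ doubtful vertices create an uncertainty of order $\sqrt m$ in every vote. This leaves about $\nu\sqrt m$ vertices in doubt. The recursion stops at $m\approx\nu^2\approx n^{1-\tau}$, where the interactions are as strong as the votes.

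Theorem 2 gives a certifying algorithm with running time $\exp(n^{1-\tau+\gamma})$ for $\tau\le1$ and any $\gamma>0$, and with polynomial running time for $\tau>1$.

Theorem 1 is the converse. It converts any certifying algorithm into a test showing that a random subspace, of dimension proportional to $n^{1-\tau}$, contains no nearly sparse vector. The reduction is unconditional. It gives a matching lower bound under the following conjecture.

**Hypothesis W** (negatively spiked Wishart model). Fix $\alpha,\rho,\theta,\gamma\in(0,1)$. Let $w\in\{0,\pm1\}^M$ have i.i.d. entries, equal to each of $\pm1$ with probability $\rho/2$. Consider $\lceil(1-\alpha)M\rceil$ independent samples, drawn either from $\mathcal N(0,I)$ or from $\mathcal N(0,I-\theta ww^T/\|w\|^2)$. No algorithm running in time $\exp(M^{1-\gamma})$ distinguishes the two cases with error $o(1)$, even along a subsequence of values of $M$.

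These parameters are below the spectral threshold. Up to the normalization of the spike, this is the hardness predicted by Bandeira, Kunisky and Wein [4], who support it with a low-degree bound up to degree $o(M/\log M)$.

The regimes are as follows.

| | $0<\tau<1$ | $1<\tau<2$ | $\tau>2$ |
|---|---|---|---|
| Misclassified vertices | $n^{1-\tau/2+o(1)}$ | $n^{1-\tau/2+o(1)}$ | $0$ |
| Cost of certified ML | $\exp(n^{1-\tau+o(1)})$, tight under W | polynomial | polynomial |
| Source of the cost | this paper | this paper | [1, 15, 3, 12] |

## 4 Additional related literature

Proving that certification is hard by planting an undetectable better solution is the method of [4], which treats the Sherrington–Kirkpatrick model with no signal. Its version with a sparse spike is used in [10] for the restricted isometry property. Known algorithms for certifying that a random subspace is far from sparse vectors take exponential time at proportional dimension [14].

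In our problem a strong signal pins almost every vertex. The planted solution must beat an optimum that has to be known to within $O(\nu^3)$, a vanishing fraction of its value. We achieve this by planting at many scales at once.

Reshaping a hidden vector by block rotations is a technique used in the reductions of Brennan and Bresler [6]. Bounding a quadratic form on large supports by enumerating small ones appears in Koiran and Zouzias [16]. Cavity fields come from spin glass theory [18], and rough estimation followed by local improvement is the scheme of [1]. Sampling from the posterior is a different task from maximizing it. For Gaussian synchronization, sampling was recently shown to be efficient at every fixed $\lambda>1$ [17].

## 5 Localizing the likelihood

This section describes the structure used in both bounds. Its lemmas are proved in the Appendix.

Conjugating $B$ by $\mathrm{diag}(\sigma)$, we may assume in the analysis that $\sigma=\mathbf 1$. The entries of $B$ above the diagonal are then i.i.d. signs of mean $\delta$. Maximizers $x^*$ are normalized so that $\sum_vx_v^*\ge0$.

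The *margin* of $v$ at $x$ is $h_v(x)=x_v(Bx)_v$, and we write $\mu_v=h_v(\mathbf 1)$. If $u$ equals $x$ on a set $F$ and vanishes elsewhere, then
$$H(x-2u)-H(x)=-2\sum_{v\in F}h_v(x)+2u^TBu.\tag{2}$$
Since $H$ is multilinear, $H(x)\le\mathrm{OPT}$ for all $x\in[-1,1]^n$.

Fix $0<\eta\le\min(\tau,1)/100$, with $\eta\le|1-\tau|/100$ if $\tau\neq1$. Put
$$s_0=n^{1-6\eta},\qquad K=n^{1/2-\eta},\qquad \kappa=n^{1/2-2\eta}.$$

We use standard concentration inequalities [21] and the Bai–Yin bounds on extreme eigenvalues and singular values [22]. In particular, w.h.p.
$$\|B-\delta\mathbf 1\mathbf 1^T\|\le3\sqrt n.\tag{3}$$

**Lemma 1.** W.h.p. at most $s_0$ vertices have $\mu_v\le0.6\lambda\sqrt n$, and every maximizer $x^*$ has at most $s_0$ entries equal to $-1$. Moreover, $h_v(x^*)\ge|\mu_v|-\kappa$ for every $v$, and $x^*_v=\operatorname{sign}\mu_v$ whenever $|\mu_v|>\kappa$.

We next select the doubtful vertices in a way that leaves the entries between them essentially unbiased. Let
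$$P=\{v:|\mu_v|\le2K\},\qquad \mu_v^P=\sum_{u\notin P}B_{uv},\qquad U=\{v\in P:|\mu^P_v|\le K\}.$$
Let $x^0$ equal $\operatorname{sign}\mu_v$ outside $P$, $\operatorname{sign}\mu_v^P$ on $P\setminus U$, and $0$ on $U$.

**Lemma 2.** W.h.p. every $v\notin U$ has $|\mu_v|\ge K-\kappa$ and $x^0_v=\operatorname{sign}\mu_v$. Also w.h.p. $|U|\le\nu K\log n$, and $|U|=(2+o(1))\nu K$ if $\tau<1$.

The law of $(B,P,U,x^0)$ is within $o(1)$ in total variation of an *ideal law*. Under the ideal law there is a $\sigma$-field $\mathcal G$, determining $P$, $U$ and $x^0$, conditionally on which the following hold.

1. The entries within $U$ are i.i.d. signs of mean $\delta$, independent of all other entries.
2. The variables $\mu_v^P$, $v\in U$, are independent. Each is supported on the integers of one parity in $[-K,K]$, and its point masses agree up to a factor $1+O(n^{-\eta/2})$.
3. For $v\in U$, the difference $(Bx^0)_v-\mu_v^P$ is constant and at most $\kappa$ in absolute value.

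**Definition 2** (halving procedure). Put $K_t=2^{-t}K$, $U_0=U$ and $y^{-1}=\mu^P$. Given $x^t$, whose zero set is $U_t$, let $y^t=Bx^t$. Call $v\in U_t$ *steady* if $|y^t_v-y^{t-1}_v|\le K_t/4$, and let
$$U_{t+1}=\{v\in U_t:\ v\text{ is steady and }|y_v^t|\le K_{t+1}\}.$$
The set $U_t\setminus U_{t+1}$ is *layer $t$*. Obtain $x^{t+1}$ from $x^t$ by giving each $v$ in this layer the value $\operatorname{sign}y^t_v$, with $\operatorname{sign}0=1$.

The early steps of the procedure make no mistakes. This yields the estimate needed for the algorithm.

**Lemma 3.** Let $k_0=n^\eta\max(\nu,1)$. W.h.p., for every maximizer $x^*$ and every $k\in[k_0,30\sqrt n]$,
$$\#\{v:h_v(x^*)<k\}\le n^{2\eta}\nu k.$$

The late steps do make mistakes, but their total cost is $O(\nu^3)$, with no logarithmic loss. This is what the lower bound needs.

**Lemma 4.** There are absolute constants $R_*$ and $C_0$ with the following property. Let $\tau<1$, define $t_*$ by $R_*\nu\le K_{t_*}<2R_*\nu$, and put $\bar x=x^{t_*}$. For every fixed $L$, w.h.p.:

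(a) $\mathrm{OPT}\le H(\bar x)+C_0\nu^3$.

(b) $|U_{t_*}|\ge\nu^2$ and $\sum_{v\in U_{t_*}}|(B\bar x)_v|\le C_0\nu^3$.

(c) For $0\le i\le L$, the restriction of $B$ to $U_{t_*-i}$ has norm at most $C_02^{i/2}\nu$.

(d) For $1\le i\le L$, layer $t_*-i$ contains at least $2^i\nu^2$ vertices $u$ with $\bar x_u=1$ and $h_u(\bar x)\le C_02^i\nu$.

## 6 Computational lower bound

Call a subspace $\mathcal V\subset\mathbb R^M$ *$(\rho,\varepsilon)$-bad* if $\operatorname{dist}(w,\mathcal V)\le\varepsilon\|w\|$ for some $w\in\{0,\pm1\}^M$ with between $0.9\rho M$ and $1.1\rho M$ nonzero entries.

An *$(\alpha,\rho,\varepsilon)$-test* is a randomized algorithm whose input is a subspace of dimension $\alpha M$. It must accept a uniformly random subspace w.h.p. It must reject every bad subspace w.h.p. over its own coins. As usual in Gaussian reductions, real numbers are handled to polynomially many bits.

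**Theorem 1.** *There are absolute constants $\alpha,\rho,\varepsilon\in(0,1)$ such that the following holds for every $0<\tau<1$. Suppose that an algorithm runs in time $\mathcal T(n)$, always outputs an upper bound on $\mathrm{OPT}$, and w.h.p. outputs at most $\mathrm{OPT}+n^{3(1-\tau)/2}$. Then there is an $(\alpha,\rho,\varepsilon)$-test in dimension $M=\Theta(n^{1-\tau})$ that runs in time $\mathcal T(n)+\mathrm{poly}(n)$.*

*In particular, under Hypothesis W, no certifying algorithm runs in time $\exp(n^{1-\tau-\gamma})$ for any $\gamma>0$.*

The idea is as follows. Any assignment to the last $\nu^2$ undecided vertices costs only $O(\nu^3)$. A bad subspace, once written into the graph, provides one such assignment that overturns a fraction of order $4^{-i}$ of layer $t_*-i$, simultaneously for $i=1,\dots,L$. Each layer gains order $\nu^3$, while the cost is paid once. For large $L$ the total exceeds the bound of Lemma 4(a).

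### 6.1 The test

Let $\phi$ clip real numbers to $[-A,A]$, acting entrywise on vectors and matrices. Here $A$ is an absolute constant such that $\mathbb E(g-\phi(g))^2\le10^{-5}$ for a standard normal $g$.

Absolute constants $Q\ge10$ and $L\ge7$ are chosen below. Put
$$N=4^L\lfloor\nu^2/4^L\rfloor,\qquad M_i=2^iN,\qquad M=\sum_{i=1}^LM_i,$$
$$\alpha=N/M,\qquad\rho=4^{-L}/Q,\qquad\varepsilon=2^{-L}.$$
On input $\mathcal V$, the test proceeds as follows.

1. Draw $B$ with $\sigma=\mathbf 1$, and run the halving procedure to step $t_*$. Let $S$ consist of the first $N$ vertices of $U_{t_*}$. Let $T_i$ consist of the first $M_i$ vertices described in Lemma 4(d). Reject if there are too few. Identify $[M]$ with $T_1\cup\dots\cup T_L$.

2. Permute the coordinates of $\mathbb R^M$ at random. Split each $T_i$ into blocks of size $4^{L-i}$, and apply an orthonormal Hadamard matrix to each block. Then multiply the coordinates by independent random signs. Let $\mathcal V'$ be the image of $\mathcal V$.

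3. Let $\Gamma=O(W^TW)^{1/2}$, where the columns of $O$ form a uniformly random orthonormal basis of $\mathcal V'$ and $W$ is an independent $M\times N$ standard Gaussian matrix. Index the columns of $\Gamma$ by $S$. Draw independent signs $Z_{uv}$ with means $\phi(\Gamma_{uv})/A$.

4. Write $\Gamma_i$ and $Z_i$ for the rows in $T_i$. Reject unless, for every $i$,
$$\|\Gamma_i\|\le2\sqrt{M_i},\qquad\|Z_i\|\le2\sqrt{M_i},\qquad\|\Gamma_i-\phi(\Gamma_i)\|\le\sqrt{M_i}/100.\tag{4}$$

5. For each $i$ and each $v\in S$, change the sum of column $v$ of $Z_i$ to $\sum_{u\in T_i}B_{uv}$. Do this by flipping the required number of entries, chosen uniformly among those of the excess sign. Write the result into the blocks $T_i\times S$ of $B$, symmetrically, to obtain $B'$.

6. Conjugate $B'$ by random labels and run the given algorithm. Accept if and only if its output is at most $H(\bar x)+(C_0+16)\nu^3$.

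Since $\bar x$ vanishes on $S$, the value $H(\bar x)$ is the same for $B$ and $B'$.

### 6.2 Analysis

**Lemma 5.** A uniformly random subspace is accepted w.h.p.

*Proof.* For such an input, $\Gamma$ is a standard Gaussian matrix and $Z$ is a matrix of uniform signs, both independent of $B$. Since $\sqrt{M_i}+\sqrt N\le1.71\sqrt{M_i}$, the bounds (4) hold w.h.p. After step 5, the columns $T_i\times\{v\}$ are independent and uniform given their sums.

Under the ideal law, permuting the entries of one such column preserves the probability of $B$. It also preserves the run of the halving procedure. Indeed, $T_i$ lies in a single layer and $\bar x=1$ on it, so the procedure sees only the column sum. The sets $S$ and $T_i$ are preserved too, because the margins $h_u(\bar x)$ do not involve entries to $S$.

Hence $(B',\bar x)$ has the same law as $(B,\bar x)$ under the ideal law. By Lemma 2, this remains true under the actual law up to $o(1)$ in total variation. Lemma 4(a) and the inequality $n^{3(1-\tau)/2}\le16\nu^3$ finish the proof. ∎

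**Lemma 6.** For suitable $Q$ and $L$, every $(\rho,\varepsilon)$-bad subspace is rejected w.h.p.

*Proof.* We may assume that (4) holds and that $B$ satisfies Lemma 4. The constants $c,C$ below are absolute and do not depend on $Q$ or $L$.

*The vertices to be flipped.* Let $w$ witness that $\mathcal V$ is bad, and let $w'$ be the image of $w/\sqrt\rho$ under step 2. If a block of $T_i$ receives exactly one nonzero entry of $w$, then all entries of $w'$ in that block have absolute value
$$(\rho4^{L-i})^{-1/2}=2^i\sqrt Q.$$
Let $F_i$ be the set of positive coordinates in these blocks, let $f_i=|F_i|$, and let $F=\bigcup_iF_i$.

A nonzero entry shares its block with probability at most $1.1/(4Q)+o(1)$. By Chebyshev's inequality, w.h.p.
$$0.4\cdot2^{-i}N/Q\le f_i\le0.6\cdot2^{-i}N/Q.\tag{5}$$
In particular,
$$\mathbf 1_{F_i}^Tw'=f_i2^i\sqrt Q\ge0.63\sqrt{f_iM_i}.$$

*The assignment to $S$.* Write the projection of $w'$ onto $\mathcal V'$ as $\Gamma\xi$. Then $\|\Gamma\xi-w'\|\le1.05\,\varepsilon\sqrt M$. W.h.p. the least singular value of $\Gamma$ is at least $0.9\sqrt M$, so $\|\xi\|\le1.2$.

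The law of $\Gamma$ is invariant under right rotations, so the direction of $\xi$ is uniform. By the choice of $A$, the vector $a=\sqrt N\xi/2$ satisfies $\|a-\phi(a)\|\le\sqrt N/200$ w.h.p. Put $\zeta=\phi(a)/A\in[-1,1]^S$.

Using (4), (5) and $M/M_i\le2^L$, we get
$$\begin{aligned}\mathbf 1_{F_i}^T\phi(\Gamma_i)\phi(a)&\ge\mathbf 1_{F_i}^T\Gamma_ia-\sqrt{f_i}\,\Big(\|\Gamma_i\|\,\|a-\phi(a)\|+\|\Gamma_i-\phi(\Gamma_i)\|\,\|a\|\Big)\\&\ge\sqrt{f_iM_iN}\,\big(0.315-0.53\cdot2^{-L/2}-0.016\big)\ \ge\ \frac{N^{3/2}}{7\sqrt Q}.\end{aligned}$$
Given $\Gamma$, the variable $\mathbf 1_F^TZ\zeta$ has standard deviation $O(N)$. Therefore w.h.p.
$$\mathbf 1_F^TZ\zeta\ge cL\nu^3/\sqrt Q.$$

*The effect of step 5.* Fix $i$. Let $z_v$ and $b_v$ be the sums of column $v$ over $T_i$ in $Z$ and in $B$. Each entry of this column is flipped with probability at most $2(|z_v|+|b_v|)/M_i$. Indeed, if $|b_v|\le M_i/2$, at least $M_i/4$ entries have the excess sign, and otherwise the bound exceeds one.

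By (4) and Lemma 4(c), $\sum_v(|z_v|+|b_v|)\le C\sqrt N M_i$. The expected number of flips in $F\times S$ is thus at most $C\sqrt N\sum_if_i\le C\nu^3$. This number is a sum of independent hypergeometric variables, so its variance is at most its mean. Hence w.h.p.
$$\mathbf 1_F^TB'\zeta\ge cL\nu^3/\sqrt Q-C\nu^3.\tag{6}$$

*The gain.* Let $H'$ be the objective for $B'$, and let $x'=\bar x-2\cdot\mathbf 1_F-\zeta\in[-1,1]^n$. The column sums were preserved, so $B'\bar x=B\bar x$. Therefore
$$H'(x')-H(\bar x)=2\,\mathbf 1_F^TB'\zeta-2\sum_{u\in F}h_u(\bar x)+2\,\mathbf 1_F^TB\mathbf 1_F-\zeta^TB\bar x+\tfrac12\zeta^TB\zeta.$$
The last two terms are at most $C\nu^3$ in absolute value, by Lemma 4(b,c). By (5) and Lemma 4(c,d),
$$\sum_{u\in F}h_u(\bar x)\le C_0\nu\sum_i2^if_i\le\frac{CL\nu^3}Q,$$
$$|\mathbf 1_F^TB\mathbf 1_F|\le2C_0\nu\sum_{i\le j}2^{j/2}\sqrt{f_if_j}\le\frac{CL\nu^3}Q.$$
Together with (6), this gives
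$$H'(x')-H(\bar x)\ge\Big(L\big(cQ^{-1/2}-CQ^{-1}\big)-C\Big)\nu^3.$$

Choose $Q$ so that the coefficient of $L$ is positive. Then choose $L$ so that the right side exceeds $(C_0+16)\nu^3$. The algorithm always outputs at least $H'(x')$, so the test rejects. ∎

*Proof of Theorem 1.* The first statement follows from Lemmas 5 and 6. A certifying algorithm satisfies its hypothesis if we output the value of the maximizer found, or $n^2$ in case of failure.

To apply the test to the Wishart model we argue as in [4]. Let $Y$ be the $(M-N)\times M$ matrix of samples, and let $\mathcal V=\ker Y$. Without a spike, $\mathcal V$ is uniform. With a spike, $Y$ is a rank-one modification of a standard Gaussian matrix, and $YY^T$ dominates the Gram matrix of the samples projected onto $w^\perp$. So w.h.p.
$$\frac{\operatorname{dist}(w,\mathcal V)}{\|w\|}\le\frac{\|Yw\|/\|w\|}{\sqrt{\lambda_{\min}(YY^T)}}\le(1+o(1))\frac{\sqrt{1-\theta}}{1-\sqrt{1-\alpha}}.$$
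This is less than $\varepsilon$ for a fixed $\theta$ close enough to $1$, and then $\mathcal V$ is bad w.h.p. Since $M=\Theta(n^{1-\tau})$, a running time of $\exp(n^{1-\tau-\gamma})$ would contradict Hypothesis W. ∎

## 7 Computational upper bound

Let $\ell=\lceil n^{1-\tau+5\eta}\rceil$, so that $\ell=1$ when $\tau>1$. Let $\Delta$ be the maximum of $|u^TBu'|$ over vectors $u,u'\in\{0,\pm1\}^n$ with at most $\ell$ nonzero entries each.

For $x\in\{\pm1\}^n$, let $\Sigma_s(x)$ be the sum of the $s$ smallest margins at $x$, and put
$$\Theta_s(x)=\min\Big\{\lceil s/\ell\rceil^2\Delta,\ \ \delta s^2+s\,\|B-\delta xx^T\|\Big\}.$$
The algorithm has three steps.

1. Take the signs of a top eigenvector of $B$. While some vertex has negative margin, flip it. Call the result $x^{\rm loc}$.
2. Let $\hat x$ maximize $H$ within Hamming distance $\ell$ of $x^{\rm loc}$.
3. Return $\hat x$ if no point within distance $\ell$ of $\hat x$ is better, and if $\Sigma_s(\hat x)\ge\Theta_s(\hat x)$ for all $\ell<s\le n/2$. Otherwise return "fail".

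Each flip in step 1 increases the integer $H$, so there are $O(n^2)$ flips. The total running time is $n^{O(\ell)}$.

**Theorem 2.** *This algorithm is certifying for every $\tau>0$. Hence ML can be computed and certified in polynomial time if $\tau>1$, and in time $\exp(n^{1-\tau+\gamma})$ for every $\gamma>0$ if $\tau\le1$. For $\tau>1$, w.h.p. the maximizer is unique up to sign and equals $x^{\rm loc}$.*

**Lemma 7.** If $u$ is the restriction of $x$ to a set of size $s$, then $u^TBu\le\Theta_s(x)$. Consequently, any vector returned by the algorithm is a maximizer.

*Proof.* Splitting $u$ into $\lceil s/\ell\rceil$ pieces gives the first bound in $\Theta_s$. The identity $u^Tx=s$ gives the second. Up to sign, every point is within distance $n/2$ of $\hat x$. Step 3 checks the distances up to $\ell$ directly, and covers the others by (2). ∎

**Lemma 8.** W.h.p., every maximizer satisfies $\Sigma_s>\Theta_s$ for $\ell<s\le n/2$, and $\Sigma_s>2\Theta_s$ for $\ell<s\le n/4$.

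*Proof.* Hoeffding's inequality and a union bound over at most $(2n+1)^{2\ell}$ pairs give, w.h.p.,
$$\Delta\le\delta\ell^2+O(\ell^{3/2}\sqrt{\log n})=O(\ell^{3/2}\sqrt{\log n}).$$
By (3) and Lemma 1,
$$\|B-\delta x^*x^{*T}\|\le3\sqrt n+4\delta\sqrt{ns_0}\le4\sqrt n.$$
Thus, for $s>\ell$,
$$\Theta_s\le\min\Big\{O\big(s^2\sqrt{\log n/\ell}\big),\ (\lambda s/n+4)\sqrt n\,s\Big\}.\tag{7}$$

Suppose first that $s\le20s_0$. Put $\nu'=n^{2\eta}\nu$. Our choice of $\ell$ gives $\ell\ge2\nu'k_0$ and $\nu'^2\log n=o(\ell)$. Apply Lemma 3 with $k=\min\{s/(2\nu'),30\sqrt n\}$. At least half of any $s$ vertices have margin at least $k$, and all margins at a maximizer are nonnegative. Hence
$$\Sigma_s\ge\min\{s^2/(4\nu'),\ 15\sqrt n\,s\}.$$
By (7), this exceeds $2\Theta_s$.

Suppose next that $s>20s_0$. By Lemma 1, all but $s_0$ margins are at least $0.59\lambda\sqrt n$, so $\Sigma_s\ge0.56\lambda\sqrt n\,s$. Both claims now follow from the second bound in (7). ∎

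*Proof of Theorem 2.* By (3), the top eigenvector is at angle $O(1/\lambda)$ from $\pm\mathbf 1$. Its sign vector therefore has objective value $(1-o(1))\delta n^2/2$. Local improvement only increases this value. By (3) again, $x^{\rm loc}$ is, up to sign, at distance $s=o(n)$ from a maximizer $x^*$.

Write $x^{\rm loc}=x^*-2u$, where $u$ is supported on the set $F$ of disagreements. Since $x^{\rm loc}$ has no negative margin,
$$0\le\sum_{v\in F}h_v(x^{\rm loc})=-\sum_{v\in F}h_v(x^*)+2u^TBu\le-\Sigma_s(x^*)+2\Theta_s(x^*).$$
Lemma 8 forces $s\le\ell$. So $\hat x$ is a maximizer, and it passes step 3 by Lemma 8. Lemma 7 gives correctness on every input. Since $\eta$ can be taken arbitrarily small, the running times are as claimed.

If $\tau>1$, then $\ell=1$, and Lemma 3 with $k=k_0$ shows that all margins at $x^*$ are positive. A point at distance one from $x^*$ then has a negative margin. Thus $x^{\rm loc}=x^*$ for every maximizer $x^*$. ∎

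## 8 Conclusion and open problems

The two-community model has no computational gap for recovery, yet its likelihood has a computational transition of its own. In the dense model this transition occurs at half of the recovery threshold. Below it, local improvement comes within $n^{1-\tau+o(1)}$ vertices of the optimum. Under Hypothesis W, exhaustive search on that scale is essentially the best way to finish.

The lower bound has two limitations. It is conditional, and it applies only to algorithms that never return a wrong answer. An algorithm that is merely correct w.h.p. might achieve a smaller exponent.

It would also be interesting to prove unconditionally that the sum-of-squares hierarchy needs degree $n^{1-\tau+o(1)}$, and to find the corresponding exponents for $p+q\ne1$ and for more communities.

## A Proof of technical lemmas

### A.1 Cavity fields

Let $\mathcal X$ be a set of assignments to $V\setminus\{v\}$. The *cavity field* $c_v$ is half the difference between the maximum of $H$ over $\mathcal X$ with $x_v=1$ and the maximum with $x_v=-1$.

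Suppose that a maximizer $x^*$ restricts to an element of $\mathcal X$. Comparing $x^*$ with its flip at $v$ gives
$$h_v(x^*)\ge x^*_vc_v=|c_v|.\tag{8}$$

The optimum reacts to the row of $v$, which makes margins hard to estimate directly. In the cavity field this reaction cancels by symmetry.

**Lemma 9.** Let $r$ consist of $m\le n$ independent signs of mean $\delta$. For a finite set $\mathcal Z\subset\mathbb R^m$ and real numbers $a_z$, put
$$g(r)=\max_{z\in\mathcal Z}(a_z+r^Tz),\qquad c(r)=\tfrac12\big(g(r)-g(-r)\big).$$

(a) If $\|z\|\le b$ on $\mathcal Z$, then $\mathbb P(|c(r)|>b\log n)=n^{-\omega(1)}$.

(b) If $\mathcal Z\subset[-1,1]^m$, then $\mathbb P(|c(r)|>\delta m+t)\le2e^{-t^2/(2m)}$ for all $t\ge0$.

*Proof.* (a) The function $g$ is convex and $b$-Lipschitz. For unbiased signs, $g(r)$ and $g(-r)$ have the same median, and Talagrand's convex concentration inequality gives the claim. The density of the biased law with respect to the unbiased one has second moment $(1+\delta^2)^m\le n^\tau$. The Cauchy–Schwarz inequality transfers the bound.

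(b) The function $c$ is odd, and changing one sign changes it by at most $2$. Coupling with unbiased signs gives $|\mathbb Ec|\le\delta m$. Now apply the bounded differences inequality. ∎

*Proof of Lemma 1.* Hoeffding's and Markov's inequalities give, w.h.p.,
$$\#\{v:\mu_v\le0.6\lambda\sqrt n\}\le n^{1-0.07\tau},\qquad\sum_v(0.6\lambda\sqrt n-\mu_v)_+\le\sqrt n\,n^{1-0.07\tau}.$$
Note that $n^{1-0.07\tau}=o(s_0)$.

Let $F=\{v:x_v^*=-1\}$, of size $s\le n/2$. By (2) and (3),
$$\sum_{v\in F}\mu_v\le\delta s^2+3\sqrt n\,s\le(0.5\lambda+3)\sqrt n\,s.$$
If $s>s_0$, the left side is at least $(0.6\lambda-1)\sqrt n\,s$, a contradiction.

Now take $\mathcal X$ to be the assignments with at most $s_0$ entries equal to $-1$. Condition on the entries not in row $v$, and let $r$ be that row. Then $c_v=\mu_v+c(r)$, with $\mathcal Z=\{x-\mathbf 1:x\in\mathcal X\}$. By Lemma 9(a), w.h.p.
$$|c_v-\mu_v|\le2\sqrt{s_0}\log n\le\kappa\quad\text{for all }v.$$
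We conclude by (8). ∎

### A.2 The ideal law

Let $Y$ be a sum of $n'$ independent signs of mean $\delta$, where $n-2s_0\le n'\le n$. For $|j|\le3K$ of the same parity as $n'$, Stirling's formula gives
$$\mathbb P(Y=j)=\binom{n'}{\frac{n'+j}2}2^{-n'}(1-\delta^2)^{n'/2}\Big(\frac{1+\delta}{1-\delta}\Big)^{j/2}=\big(1+O(n^{-\eta/2})\big)\frac{2\nu}n.\tag{9}$$

*Proof of Lemma 2.* We first bound sums over adaptively chosen sets, and then identify a conditional law.

*Adaptive sums.* Let $\partial_v$ be the set of $u\ne v$ for which $|\mu_u-B_{uv}|$ is within $1$ of $2K$. Let $\mathcal F_v$ be generated by the entries not at $v$, together with the entries $B_{uv}$ for $u\in\partial_v$. Given $\mathcal F_v$, the other entries at $v$ are still independent with mean $\delta$.

All the sets $\partial_v$ lie in $\{u:\big||\mu_u|-2K\big|\le2\}$. By (9) and Markov's inequality, this set has size at most $\nu\log n$ w.h.p.

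For each $v$, consider a bounded number of $\mathcal F_v$-measurable vectors $z\in[-2,2]^n$. By Hoeffding's inequality, w.h.p. all those with support of size at most $2s_0$ satisfy
$$|(Bz)_v|\le2\nu\log n+4\delta s_0+\sqrt{s_0}\log n\le\kappa.\tag{10}$$

The set $P\setminus\{v\}$ is $\mathcal F_v$-measurable, and $|P|\le s_0$ by Lemma 1. Hence $|\mu_v-\mu_v^P|\le\kappa$ for all $v$. This gives the claims about $v\notin U$, and shows that
$$\{v:|\mu_v|\le K-\kappa\}\subset U\subset\{v:|\mu_v|\le K+\kappa\}.$$
By (9), both outer sets have expected size $(2+o(1))\nu K$. Markov's inequality gives $|U|\le\nu K\log n$. For $\tau<1$, Chebyshev's inequality gives $|U|=(2+o(1))\nu K$, using (9) and the independence of $\mu_u$ and $\mu_v$ given $B_{uv}$.

Now define
$$D=\Big\{u:\ \mu_u>2K,\ \sum_{v\notin U}B_{uv}>3K\Big\}.$$
A vertex outside $D$ has $\mu_u\le4K$ or $|(B\mathbf 1_U)_u|>K$. There are at most $s_0$ vertices of the first kind. By (3), there are at most $\|B\|^2|U|/K^2\le s_0$ of the second kind. So $|V\setminus D|\le2s_0$ w.h.p.

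On the event $v\in U$, the objects $P,U,D,x^0$ coincide with $\mathcal F_v$-measurable ones, obtained by declaring that $v\in U$. Thus (10) shows that w.h.p., for every $v\in U$, the three quantities
$$\sum_{u\in P\setminus U}B_{uv},\qquad\sum_{u\notin P\cup D}B_{uv},\qquad(Bx^0)_v-\mu_v^P\tag{11}$$
are at most $\kappa$ in absolute value.

*The conditional law.* Let $\mathcal G$ be generated by $P,U,D,x^0$ and by all entries outside the blocks $U\times U$ and $U\times D$ and the transpose of the latter. The quantities (11) are $\mathcal G$-measurable. Restrict to the $\mathcal G$-measurable event on which they are at most $\kappa$ in absolute value and $|V\setminus D|\le2s_0$.

A choice of the remaining entries reproduces the given $P,U,D,x^0$ if and only if

(i) $|\mu^P_v|\le K$ for all $v\in U$;

(ii) $|\mu_v|\le2K$ for all $v\in U$;

(iii) $\mu_u>2K$ for all $u\in D$.

Their conditional law is therefore the product law conditioned on (i)–(iii). Define the ideal law by conditioning on (i) only.

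Condition (i) does not involve $U\times U$. It restricts the sum of each row of $U\times D$, separately, to an interval inside $[-2K,2K]$. Properties 1–3 follow from (9) and (11).

It remains to check that (ii) and (iii) hold w.h.p. under the ideal law. Condition (ii) follows from (i), (11) and Hoeffding's inequality for the row sums within $U$. For (iii), fix $u\in D$. The entries $B_{uv}$, $v\in U$, are independent signs with means at most $2K/|D|$ in absolute value. Their sum is $o(K)$ with probability $1-n^{-\omega(1)}$, and then $\mu_u>3K-o(K)$. ∎

### A.3 The halving procedure

By Lemma 2 we may work under the ideal law. Put $m_t=|U_t|$, and note that $\delta m_t\le\sqrt{m_t}$ because $m_t\le2s_0$. Let $\mathrm{OPT}_t$ be the maximum of $H$ over sign vectors that agree with $x^t$ outside $U_t$. By Lemmas 1 and 2, w.h.p. $\mathrm{OPT}_0=\mathrm{OPT}$.

We expose the randomness in two ways.

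**Fresh entries.** Let $\mathcal A_t$ be generated by $\mathcal G$, the first $t$ steps, and all entries with an endpoint outside $U_t$. It determines layer $t$ and its signs. Given $\mathcal A_t$, the entries within $U_t$ are i.i.d. with mean $\delta$. This has two consequences.

First, the increments $y^{t+1}_v-y^t_v$ for $v\in U_{t+1}$ are conditionally independent. They obey the tail bound of Lemma 9(b) with $m=m_t$.

Second, consider the assignments that agree with $x^t$ outside $U_t$. We may also require that they agree with $x^{t+1}$ on an $\mathcal A_t$-measurable part of layer $t$. The corresponding cavity field of any remaining vertex $v\in U_t$ is
$$c_v=y_v^t+c(r),\tag{12}$$
where $r$ is the row of $v$ within $U_t$, and $c(r)$ obeys the same tail bound.

**Thinning.** Condition instead on $\mathcal G$, on all entries within $U$, and on $x^0,\dots,x^t$. This determines the increments up to step $t$, and so determines which vertices are steady. It imposes a separate constraint on each $\mu_v^P$.

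For $v\in U_t$, the constraint is exactly $|y_v^{t-1}|\le K_t$, because steadiness makes the earlier windows contain this one. Hence the variables $y_v^{t-1}$, $v\in U_t$, are independent and nearly uniform on the lattice points of $[-K_t,K_t]$.

As long as $K_t\ge n^\eta$, each steady vertex therefore stays in $U_{t+1}$ with probability $\frac12+O(n^{-\eta/2})$. It has $y^t_v>K_{t+1}$ with probability at least $\frac18-o(1)$. These outcomes are independent across vertices.

*Proof of Lemma 3.* There are $O(\log n)$ steps with $K_t\ge k_0$. Thinning gives $\mathbb E[m_t\mid\mathcal G]\le(1+o(1))2^{-t}m_0$. By Markov's inequality, w.h.p.
$$m_t\le\nu K_t\log^3n$$
for all these steps. In particular, $\sqrt{m_t}\log n=o(K_t)$.

By the tail bounds for fresh entries, w.h.p. every vertex is steady at these steps. Likewise, the cavity fields (12), with no vertex of layer $t$ fixed, satisfy $|c_v-y_v^t|\le K_t/4$.

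We claim that every maximizer agrees with $x^t$ outside $U_t$ and has margin at least $K_t/2$ there. For $t=0$ this follows from Lemmas 1 and 2. If it holds for $t$, a vertex of layer $t$ has $|y_v^t|>K_t/2$, and (8) gives the claim for $t+1$.

For $k_0\le k\le K/2$, choose $t$ with $K_t/4<k\le K_t/2$. At most $m_t\le4\nu k\log^3n$ margins are then smaller than $k$.

For $K/2<k\le30\sqrt n$, Lemma 1 bounds the count by $\#\{v:\mu_v\le31\sqrt n\}$. By Hoeffding's and Markov's inequalities, w.h.p. this is at most $n^{1-\tau/2+o(1)}\le n^{2\eta}\nu k$. ∎

*Proof of Lemma 4.* Put $R_t=K_t/\nu$. Choose $R_*\ge1000$ so that
$$\sum_{j\ge0}2e^{-2^jR_*/300}\le0.01.$$

*Sizes.* We show by induction that w.h.p., for all $t\le t_*$,
$$1.9\,\nu K_t\le m_t\le2.1\,\nu K_t,\tag{13}$$
and that the fraction of $U_t$ that is not steady is at most $2e^{-R_t/300}+n^{-\eta}$.

For $t=0$ this follows from Lem 2. If (13) holds at step $t-1$, the vertices of $U_t$ fail to be steady independently, each with probability at most $2e^{-R_t/300}$. Thinning then retains a fraction $\frac12+O(n^{-\eta/2})$ of the steady ones. All these sets have size at least $\nu^2\ge n^{99\eta}$, so Hoeffding's inequality controls the fractions to within $n^{-\eta}$, with failure probability $n^{-\omega(1)}$. Over $O(\log n)$ steps, the accumulated relative error is at most $0.01+o(1)$. This proves (13).

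*Parts (b) and (c).* Since the entries within $U_t$ are fresh, their matrix has norm at most $3\sqrt{m_t}+\delta m_t\le4\sqrt{m_t}$ w.h.p., for each of the last $L+1$ steps. This gives (c). It also gives
$$\sum_{v\in U_{t_*}}|y^{t_*}_v|\le m_{t_*}K_{t_*}+4m_{t_*-1}^{3/2}=O(\nu^3),$$
which together with (13) gives (b).

*Part (d).* Let $t=t_*-i$. By thinning, w.h.p. at least $m_t/9\ge200\cdot2^i\nu^2$ steady vertices receive the value $1$ at step $t$. Each has $y^t_u\le2K_t$.

Its final margin is $y_u^t$ plus the field from $U_t$. By the norm bound, the latter exceeds $K_t$ for at most $16m_t^2/K_t^2\le71\nu^2$ vertices. The others have margin at most $3K_t\le6R_*2^i\nu$.

*Part (a).* Condition on $\mathcal A_t$, and pass from $\mathrm{OPT}_t$ to $\mathrm{OPT}_{t+1}$ by fixing the vertices of layer $t$ one at a time. By (12), fixing $v$ lowers the optimum by
$$2\big(-c_v\operatorname{sign}y_v^t\big)_+\le2\big(|c(r)|-|y^t_v|\big)_+.$$
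The expectation of this loss is always $O(\sqrt{m_t})$. If $v$ is steady, then $|y_v^t|>K_t/2$, and the expectation is $O(\sqrt{m_t}\,e^{-R_t/300})$.

At the steps with $R_t\ge\log^2n$, w.h.p. all vertices are steady. The expected loss is then $n^{-\omega(1)}$. Since the loss is a nonnegative integer, it is zero w.h.p.

At each of the $O(\log\log n)$ remaining steps,
$$\mathbb E[\mathrm{OPT}_t-\mathrm{OPT}_{t+1}\mid\mathcal A_t]\le C\nu^3R_t^{3/2}\big(e^{-R_t/300}+n^{-\eta}\big).$$
The loss depends on fewer than $m_t^2$ fresh entries, each of which changes it by at most $4$. So w.h.p. it is within $m_t\log n=O(\nu^2\log^3n)$ of its conditional mean.

The numbers $R_t$ form a geometric sequence. Summing over $t$ gives $\mathrm{OPT}_0-\mathrm{OPT}_{t_*}=O(\nu^3)$, with an absolute constant. Finally, by (b), (c) and (13),
$$\mathrm{OPT}_{t_*}-H(\bar x)\le\sum_{v\in U_{t_*}}|y_v^{t_*}|+2m_{t_*}^{3/2}=O(\nu^3).$$
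This proves (a). ∎
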